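\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calR}{\mathcal R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bkl}{\operatorname{kl}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\arctanh}{\operatorname{arctanh}}
\newcommand{\dd}{\mathrm d}

\title{A Short Proof of the Minimax Testing Rates\\ with Prescribed Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
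\citet{Kim2026} determined the minimax separation radius, with the two error
probabilities prescribed separately, for Gaussian means, Sobolev ellipsoids,
multinomial uniformity and H\"older densities. We give a short, self-contained
proof of these four theorems, and of the reduction behind them, over their full
range of parameters. For the lower bounds, we write the symmetrized
Kullback--Leibler divergence of a sign mixture as the second-order Taylor
remainder of an even function, which bounds both directions at once. For the
upper bounds, we use one inequality for the inner product of two independent
random vectors. Applied to square roots of Poisson counts, it also proves the
high-confidence uniformity bound that the original argument quotes from the
literature.
\end{abstract}

\section{Introduction}

\subsection{Prescribed-error testing}

Let $\calP_0$ and $\calP_1$ be classes of laws on one measurable space. A test
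is a measurable function $\phi$ with values in $[0,1]$, so auxiliary
randomization is allowed. Writing $P\phi=\int\phi\,\dd P$, we say that $\phi$
\emph{has errors $(\alpha,\beta)$} if
\[
  \sup_{P\in\calP_0}P\phi\le\alpha,
  \qquad
  \sup_{P\in\calP_1}P(1-\phi)\le\beta .
\]
For constant $\alpha$ and $\beta$, the separation needed for such a test to
exist is classical \citep{Ingster1987,IngsterSuslina2003,Paninski2008}. For
small $\alpha=\beta$, it was found by \citet{DGPP2018} for multinomial
uniformity, after work of \citet{HuangMeyn2013} on sparse samples, and by
\citet{GHP2023} for smooth densities and Gaussian sequences. \citet{Kim2026}
allowed $\alpha$ and $\beta$ to be of unrelated orders. The main result of that
paper consists of a reduction (its Theorem~2.1) and four sharp rates (its
Theorems~3.1, 3.2, 4.1 and~5.1). We prove all five statements, under the same
numbers. The statements are Kim's, and only the proofs are offered as new.

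The reduction itself is short, and the work lies in the rates. For the lower
bounds, Kim estimates two directed divergences for each of three mixtures. One
direction is a second-moment calculation. In the two sampling models, the other
requires conditioning on the cell counts and an induction on the number of
points in a cell. For the upper bounds in those two models, Kim quotes the
theorem of \citet{DGPP2018}. Its proof uses a stochastic domination theorem, a
Hessian estimate in three regimes, and two forms of McDiarmid's inequality.

There are other approaches to high-confidence discrete testing.
\citet{GuptaPrice2022} obtain sharp asymptotic constants with a Huber
statistic, and \citet{GHP2023} learn a separating set from part of the sample.
\citet{CanonneSun2022} use characteristic functions to simplify the analysis of
two-sample testing, whose rate is larger on large alphabets. Recently
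\citet{Zhang2026} treated every discrete null, including unequal errors. That
much more general argument uses piecewise linear scores, tuned separately for
small and large expected counts, and a Poissonized prior whose total mass must
be controlled.

\subsection{A Taylor remainder and a square root}

Our lower bounds never separate the two directions. If
$\ell=\log(\dd Q/\dd P_0)$, then
\[
  \KL(P_0\|Q)+\KL(Q\|P_0)=Q\ell-P_0\ell .
\]
Keep $\ell$ fixed and multiply the perturbation defining the mixture $Q$ by
$t$. For a mixture over random signs, the mean of $\ell$ is an even function of
$t$, so only its second derivative matters. That derivative is controlled by
$0\le(\log\cosh)''\le1$. No second moment, conditioning or induction is needed.
The priors are those of \citet{Ingster1987} and \citet{Paninski2008}, and the
$\log\cosh$ form of the likelihood ratio and its second differences already
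appear in \citet[Lemma~C.1]{Kim2026}.

For the upper bounds, we threshold the inner product of two independent
estimates of the signal. In the multinomial model these are built from square
roots of Poisson counts. The noise is then sub-Gaussian whatever the cell
probabilities are, and the signal is bounded below by one application of the
Cauchy--Schwarz inequality. Thus there is no need to identify a worst
alternative or to treat heavy cells separately. The ingredients are old. The
root transform goes back to \citet{Bartlett1936} and \citet{Anscombe1948}, and
it underlies the statistic of \citet{FreemanTukey1950} and the Gaussian
reduction of \citet{BCZZZ2010}. Poissonization, sample splitting and the
duplication of a Gaussian observation by adding and subtracting noise are
standard. We have not seen them combined to obtain the optimal high-confidence
rate.

\section{General bounds with prescribed type I and type II errors}

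Let $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$. Put
$D(P,Q)=\KL(P\|Q)+\KL(Q\|P)$ and
$\bkl(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$, and set
\[
  J=J_{\alpha,\beta}
  =\bkl(1-\alpha\|\beta)+\bkl(1-\beta\|\alpha)
  =(1-\alpha-\beta)\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}.
\]
We begin with the reduction. For simple hypotheses its inequalities are
classical \citep{Kullback1959}. The proof below is the usual Jensen argument
behind the Donsker--Varadhan formula.

\begin{theorem}[Mixture lower bound]
\label{thm:reduction}
Suppose that some test has errors $(\alpha,\beta)$. Then all mixtures $Q_0$ of
laws in $\calP_0$ and $Q_1$ of laws in $\calP_1$ satisfy
\[
  \KL(Q_0\|Q_1)\ge\bkl(1-\alpha\|\beta),
  \qquad
  \KL(Q_1\|Q_0)\ge\bkl(1-\beta\|\alpha),
\]
and hence $D(Q_0,Q_1)\ge J$.
\end{theorem}

\begin{proof}
Let $a=(1-\beta)/\alpha>1>b=\beta/(1-\alpha)$ and $g=a\phi+b(1-\phi)$. Since
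$Q_0\phi\le\alpha$, we have $Q_0g\le1$. We may assume that $\KL(Q_1\|Q_0)$ is
finite. With $\Lambda=\dd Q_1/\dd Q_0$, Jensen's inequality gives
$Q_1\log(g/\Lambda)\le\log Q_0g\le0$. By concavity of the logarithm and
$Q_1\phi\ge1-\beta$,
\[
  \KL(Q_1\|Q_0)\ge Q_1\log g
  \ge Q_1\{\phi\log a+(1-\phi)\log b\}
  \ge(1-\beta)\log a+\beta\log b .
\]
The right side is $\bkl(1-\beta\|\alpha)$. For the other inequality, exchange
$(Q_0,\alpha,\phi)$ and $(Q_1,\beta,1-\phi)$.
\end{proof}

For alternatives $\calP_1(\rho)$ that shrink as $\rho$ grows, the minimax risk
and the critical radius are
\[
  \calR_\alpha(\rho)=\inf_{\phi:\,\sup_{P\in\calP_0}P\phi\le\alpha}\
  \sup_{P\in\calP_1(\rho)}P(1-\phi),
  \qquad
  \rho_*=\inf\{\rho>0:\calR_\alpha(\rho)\le\beta\},
\]
where an empty supremum is $0$. Call $\rho$ \emph{testable} if
$\calR_\alpha(\rho)\le\beta$. Applying Theorem~\ref{thm:reduction} with
$\beta'\in(\beta,1-\alpha)$ and letting $\beta'\downarrow\beta$, we get
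\begin{equation}
\label{eq:necessary}
  \rho\text{ testable}
  \quad\Longrightarrow\quad
  J\le D(Q_0,Q_1)
\end{equation}
for all mixtures $Q_0$ over $\calP_0$ and $Q_1$ over $\calP_1(\rho)$.

The next two propositions are our main tools. The first serves both sampling
models.

\begin{proposition}[Sign mixtures]
\label{prop:signs}
Let $\mu$ be a probability measure. Let $h_1,\dots,h_K$ be supported on
disjoint sets of measure at most $1/K$, with $\int h_k\,\dd\mu=0$ and
$|h_k|\le\varepsilon\le1/2$. For $\omega\in\{\pm1\}^K$, put
$h_\omega=\sum_k\omega_kh_k$, and let $P_\omega$ be the law of $n$ independent
draws from $(1+h_\omega)\,\dd\mu$. Let $P_0=\mu^{\otimes n}$ and
$Q=\mE_\omega P_\omega$, with $\omega$ uniform. Then
\[
  D(P_0,P_\omega)\le2n\varepsilon^2,
  \qquad
  D(P_0,Q)\le n^2\varepsilon^4/K .
\]
\end{proposition}

\begin{proof}
First,
$D(P_0,P_\omega)=n\int h_\omega\log(1+h_\omega)\,\dd\mu\le2n\varepsilon^2$.

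For the mixture, let $F=\log\cosh$ and $g_k=\arctanh h_k$, so that
$1\pm h_k=e^{\pm g_k-F(g_k)}$. Since the supports are disjoint,
$1+h_\omega=\prod_k(1+\omega_kh_k)$. Averaging over the signs gives
\[
  \ell(x_1,\dots,x_n):=\log\frac{\dd Q}{\dd P_0}
  =\sum_kF\Bigl(\sum_ig_k(x_i)\Bigr)-\sum_{k,i}F(g_k(x_i)).
\]
The polynomial
$\psi(t)=\mE_\omega\int\ell\,\prod_i\{1+th_\omega(x_i)\}\,\dd P_0$ is even,
because $\omega$ and $-\omega$ have the same law. Hence
$D(P_0,Q)=\psi(1)-\psi(0)=\psi''(t)/2$ for some $t\in(0,1)$. This is zero if
$n=1$. Otherwise, since $\ell$ is symmetric in its arguments,
\[
  \psi''(t)=n(n-1)\,\mE_\omega\int\ell\;h_\omega(x_1)h_\omega(x_2)
  \prod_{i\ge3}\{1+th_\omega(x_i)\}\,\dd P_0 .
\]
As $\int h_\omega\,\dd\mu=0$, the integral is unchanged if we add to $\ell$
bounded terms that are free of $x_1$ or free of $x_2$. With $a_k=g_k(x_1)$,
$b_k=g_k(x_2)$ and $S_k=\sum_{i\ge3}g_k(x_i)$, we may therefore replace $\ell$
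by
\[
  \sum_k\bigl\{F(S_k+a_k+b_k)-F(S_k+a_k)-F(S_k+b_k)+F(S_k)\bigr\}.
\]
Since $0\le F''\le1$, this is at most $\sum_k|a_kb_k|$ in absolute value. The
product over $i\ge3$ is a probability density, and $|g_k|\le\frac43|h_k|$.
Therefore
\[
  D(P_0,Q)\le\binom n2\sum_k\Bigl(\int|h_kg_k|\,\dd\mu\Bigr)^2
  \le\frac{n^2}2\,K\Bigl(\frac{4\varepsilon^2}{3K}\Bigr)^2
  \le\frac{n^2\varepsilon^4}K .\qedhere
\]
\end{proof}

In the second proposition, the noise in a coordinate may be small when the
signal there is small. This is what sparse multinomial samples require.

\begin{proposition}[Inner-product test]
\label{prop:inner}
There is a universal constant $C_0$ with the following property. Let
$\sigma,L>0$ and $\Delta=C_0(\sigma\sqrt{dL}+L)$. Let $U,V$ be independent
copies of a random vector in $\R^d$ with independent coordinates and mean
$\vartheta$, and suppose that $\xi_j=U_j-\vartheta_j$ satisfies
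\begin{equation}
\label{eq:noise}
  v_j:=\mE\bigl[\xi_j^2e^{\xi_j^2}\bigr]\le\min\{1,\ \sigma+12|\vartheta_j|\},
  \qquad j=1,\dots,d.
\end{equation}
Then $T=\langle U,V\rangle$ satisfies $\mP(T\ge\Delta/2)\le e^{-L}$ if
$\vartheta=0$, and $\mP(T<\Delta/2)\le e^{-L}$ if
$\|\vartheta\|_2^2\ge\Delta$.
\end{proposition}

\begin{proof}
Let $\zeta_j=V_j-\vartheta_j$. The variable
$W_j=U_jV_j-\vartheta_j^2=\vartheta_j\xi_j+\vartheta_j\zeta_j+\xi_j\zeta_j$ is
centered, and for $|t|\le1$,
\[
  |tW_j|\le t^2\vartheta_j^2+\xi_j^2+\zeta_j^2,
  \qquad
  W_j^2\le3(\vartheta_j^2\xi_j^2+\vartheta_j^2\zeta_j^2+\xi_j^2\zeta_j^2).
\]
Using $e^y\le1+y+\frac12y^2e^{|y|}$ and $\mE e^{\xi_j^2}\le1+v_j\le2$, we get
\[
  \mE e^{tW_j}
  \le1+\tfrac32t^2e^{t^2\vartheta_j^2}(4\vartheta_j^2+v_j^2)
  \le\exp\{t^2(7\vartheta_j^2+\tfrac32v_j^2)\}
  \le\exp\{t^2(500\vartheta_j^2+3\sigma^2)\}.
\]
Take $C_0=32000$ and $t=16L/\Delta$, so that $t\le1/2000$ and
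$t^2d\sigma^2\le L$. Put $A=\max\{\|\vartheta\|_2^2,\Delta\}$. The first event
in the statement implies $\sum_jW_j\ge A/2$, and the second implies
$\sum_jW_j\le-A/2$. By independence and Markov's inequality, each has
probability at most
\[
  \exp\{-tA/2+500t^2A+3L\}\le\exp\{-t\Delta/4+3L\}=e^{-L}.\qedhere
\]
\end{proof}

Two elementary lemmas, proved in Appendix~\ref{app:general}, turn these bounds
into rates. From now on we fix $c_*\in(0,1)$ and let $\alpha,\beta\in(0,1)$ be
arbitrary subject to $\alpha+\beta\le c_*$.

\begin{lemma}[Confidence parameter]
\label{lem:J}
The number $L_{\alpha,\beta}=\log\frac1{\alpha\beta}$ satisfies
$1\le L_{\alpha,\beta}\le J/(1-c_*)^2$.
\end{lemma}

A test whose two error probabilities are at most
$e^{-L_{\alpha,\beta}}=\alpha\beta$ has errors $(\alpha,\beta)$.

\begin{lemma}[Solving for the radius]
\label{lem:radius}
Let $d_0>0$, $\kappa\ge0$, $0<c\le1\le C$ and $\rho_0,\rho_1\in(0,\infty]$. Put
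\[
  \Psi(\rho)=\max\bigl\{\sqrt{d_0\rho^{-\kappa}J},\,J\bigr\},
  \qquad
  r=\max\bigl\{(d_0J/n^2)^{1/(4+\kappa)},\,(J/n)^{1/2}\bigr\}.
\]
Suppose that every testable $\rho\le\rho_0$ satisfies $n\rho^2\ge c\Psi(\rho)$,
that every $\rho\le\rho_1$ with $n\rho^2\ge C\Psi(\rho)$ is testable, and that
$\calP_1(\rho)$ is empty for $\rho>\rho_1$. Then
\[
  \min\{\rho_0,\sqrt c\,r\}\le\rho_*\le\min\{\rho_1,\sqrt C\,r\}.
\]
\end{lemma}

\section{Gaussian sequence models}

\subsection{Model and notation}

The data are $Y_j=\theta_j+n^{-1/2}Z_j$, where $n>0$ and the $Z_j$ are
independent standard normal variables. Their law is $P_\theta$, and the null is
$\theta=0$. Here and below, $\asymp$ denotes equality up to positive factors
that depend only on the parameters in its subscript.

\subsection{Finite-dimensional dense testing}

Let $\rho^{\rm G}_{d,n}$ be the critical radius for the alternatives
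$\{\theta\in\R^d:\|\theta\|_2\ge\rho\}$.

\begin{theorem}[Gaussian means]
\label{thm:gauss}
For all $d\ge1$ and $n>0$,
\[
  \rho^{\rm G}_{d,n}\asymp_{c_*}
  \max\bigl\{(dJ/n^2)^{1/4},\,(J/n)^{1/2}\bigr\}.
\]
\end{theorem}

In every model, one hypercube of alternatives yields both terms of the lower
bound. The uniform mixture gives the first, and any single vertex gives the
second.

\subsection{Sobolev ellipsoids}

Let $\rho_n^{(\tau,M)}$ be the critical radius for the alternatives
$\{\theta\in\ell_2:\sum_{j\ge1}j^{2\tau}\theta_j^2\le M^2,\
\|\theta\|_2\ge\rho\}$.

\begin{theorem}[Sobolev ellipsoids]
\label{thm:sobolev}
For all $\tau,M,n>0$,
\[
  \rho_n^{(\tau,M)}\asymp_{\tau,M,c_*}
  \min\Bigl\{1,\ \max\bigl\{(J/n^2)^{\tau/(4\tau+1)},\,(J/n)^{1/2}\bigr\}\Bigr\}.
\]
\end{theorem}

This is the previous problem in a dimension of order $\rho^{-1/\tau}$. Both
theorems are proved in Appendix~\ref{app:gauss}.

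\section{Multinomial uniformity testing}

The data are $n$ independent draws from a law $p$ on $\{1,\dots,d\}$, and the
null is the uniform law $u_d$. Let $\delta^{\rm unif}_{d,n}$ be the critical
radius for the alternatives $\{p:\|p-u_d\|_1\ge\rho\}$. \citet{Kim2026} caps
this radius at $1$. It never exceeds $2$, so the cap affects only the
constants.

\begin{theorem}[Multinomial uniformity]
\label{thm:unif}
For all $d\ge2$ and $n\in\N$,
\[
  \delta^{\rm unif}_{d,n}\asymp_{c_*}
  \min\Bigl\{1,\ \max\bigl\{(dJ/n^2)^{1/4},\,(J/n)^{1/2}\bigr\}\Bigr\}.
\]
\end{theorem}

Our test takes the cell counts $N_j$ and $N_j'$ of two subsamples of
independent Poisson sizes, and rejects for large values of
\[
  \sum_{j=1}^d\Bigl(\sqrt{N_j}-\mE_{u_d}\sqrt{N_j}\Bigr)
  \Bigl(\sqrt{N_j'}-\mE_{u_d}\sqrt{N_j'}\Bigr).
\]
The proof is in Appendix~\ref{app:unif}.

\section{Continuous uniformity testing over H\"older balls}

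The data are $n$ independent draws from a density $f$ on $[0,1]^q$, and the
null is $f\equiv1$. Put
$\|h\|_{C^s}=\|h\|_\infty+\sup_{x\ne y}|h(x)-h(y)|/\|x-y\|_\infty^s$. Let
$\rho_n^{(s,M,B)}$ be the critical radius when the alternatives are the
densities with
\[
  0\le f\le B,\qquad\|f-1\|_{C^s}\le M,\qquad\|f-1\|_1\ge\rho .
\]

\begin{theorem}[H\"older uniformity]
\label{thm:holder}
For all $q,n\in\N$, $0<s\le1$, $M>0$ and $B>1$,
\[
  \rho_n^{(s,M,B)}\asymp_{q,s,M,B,c_*}
  \min\Bigl\{1,\ \max\bigl\{(J/n^2)^{s/(4s+q)},\,(J/n)^{1/2}\bigr\}\Bigr\}.
\]
\end{theorem}

Appendix~\ref{app:holder} applies Proposition~\ref{prop:signs} to a product of
sines. For the upper bound it bins the data, as in \citet{Kim2026}.

\section{Discussion}

The Taylor argument replaces Lemmas~B.2, C.1 and~D.1 of \citet{Kim2026},
together with the conditioning and second-moment calculations around them. It
works with a fixed sample size and does not require the bumps to be
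symmetrically distributed. Proposition~\ref{prop:inner} and the Poisson
estimates of Appendix~\ref{app:unif} replace the chi-square tail bounds and the
theorem of \citet{DGPP2018}. No result from the testing literature is used in
any proof.

There are two costs. Our tests use auxiliary randomization, which the
definition of the minimax risk permits, and their constants are large. For
sharp constants in uniformity testing, see \citet{GuptaPrice2022}.

\begin{thebibliography}{99}

\bibitem[Anscombe(1948)]{Anscombe1948}
F.~J. Anscombe. The transformation of Poisson, binomial and negative-binomial
data. \emph{Biometrika}, 35:246--254, 1948.

\bibitem[Bartlett(1936)]{Bartlett1936}
M.~S. Bartlett. The square root transformation in analysis of variance.
\emph{Supplement to the Journal of the Royal Statistical Society}, 3:68--78,
1936.

\bibitem[Brown et~al.(2010)]{BCZZZ2010}
L.~Brown, T.~Cai, R.~Zhang, L.~Zhao, and H.~Zhou. The root--unroot algorithm
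for density estimation as implemented via wavelet block thresholding.
\emph{Probability Theory and Related Fields}, 146:401--433, 2010.

\bibitem[Canonne and Sun(2022)]{CanonneSun2022}
C.~L. Canonne and Y.~Sun. Optimal closeness testing of discrete distributions
made (complex) simple. arXiv:2204.12640, 2022.

\bibitem[Diakonikolas et~al.(2018)]{DGPP2018}
I.~Diakonikolas, T.~Gouleakis, J.~Peebles, and E.~Price. Sample-optimal
identity testing with high probability. In \emph{ICALP}, pages 41:1--41:14,
2018. Full version: arXiv:1708.02728.

\bibitem[Freeman and Tukey(1950)]{FreemanTukey1950}
M.~F. Freeman and J.~W. Tukey. Transformations related to the angular and the
square root. \emph{Annals of Mathematical Statistics}, 21:607--611, 1950.

\bibitem[Gerber et~al.(2023)]{GHP2023}
P.~R. Gerber, Y.~Han, and Y.~Polyanskiy. Minimax optimal testing by
classification. In \emph{COLT}, pages 5395--5432, 2023.

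\bibitem[Gupta and Price(2022)]{GuptaPrice2022}
S.~Gupta and E.~Price. Sharp constants in uniformity testing via the Huber
statistic. arXiv:2206.10722, 2022.

\bibitem[Huang and Meyn(2013)]{HuangMeyn2013}
D.~Huang and S.~Meyn. Generalized error exponents for small sample universal
hypothesis testing. \emph{IEEE Transactions on Information Theory},
59:8157--8181, 2013.

\bibitem[Ingster(1987)]{Ingster1987}
Yu.~I. Ingster. Minimax testing of nonparametric hypotheses on a distribution
density in the $L_p$ metrics. \emph{Theory of Probability and Its
Applications}, 31:333--337, 1987.

\bibitem[Ingster and Suslina(2003)]{IngsterSuslina2003}
Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing
Under Gaussian Models}. Springer, 2003.

\bibitem[Kim(2026)]{Kim2026}
I.~Kim. High-confidence minimax testing with prescribed errors.
arXiv:2606.31593, 2026.

\bibitem[Kullback(1959)]{Kullback1959}
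S.~Kullback. \emph{Information Theory and Statistics}. Wiley, 1959.

\bibitem[Paninski(2008)]{Paninski2008}
L.~Paninski. A coincidence-based test for uniformity given very sparsely
sampled discrete data. \emph{IEEE Transactions on Information Theory},
54:4750--4755, 2008.

\bibitem[Zhang(2026)]{Zhang2026}
X.~Zhang. Tilt and hide: Instance-optimal identity testing at every distance
and confidence level. arXiv:2612.38951, 2026.

\end{thebibliography}

\appendix

\section{Proofs for Section 2}
\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
Since $\alpha\beta\le1/4$, we have $L_{\alpha,\beta}\ge1$. With
$\gamma=1-c_*\le1-\alpha-\beta$, concavity of the logarithm gives
\[
  J\ge\gamma\log\Bigl(1+\frac\gamma{\alpha\beta}\Bigr)
  \ge\gamma^2\log\Bigl(1+\frac1{\alpha\beta}\Bigr)
  \ge\gamma^2L_{\alpha,\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
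The function $\Psi$ is nonincreasing and $nr^2=\Psi(r)$. If $\rho<\sqrt c\,r$,
then $n\rho^2<c\Psi(r)\le c\Psi(\rho)$, which gives the lower bound. If
$\rho=\sqrt C\,r$, then $n\rho^2=C\Psi(r)\ge C\Psi(\rho)$. Since every
$\rho>\rho_1$ is testable, the upper bound follows.
\end{proof}

\section{Proofs for the Gaussian models}
\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Lower bound.} Let $Q$ be the uniform mixture of $P_\theta$ over
$\theta\in\{\pm\rho/\sqrt d\}^d$. Each vertex has $D(P_0,P_\theta)=n\rho^2$.
With $a=\rho\sqrt{n/d}$,
\[
  \log\frac{\dd Q}{\dd P_0}
  =\sum_{j=1}^d\{\log\cosh(a\sqrt n\,Y_j)-a^2/2\}.
\]
Hence $D(P_0,Q)=d\{\psi(1)-\psi(0)\}$, where
$\psi(t)=\mE\log\cosh(aZ_1+ta^2)$. As $\psi$ is even and $\psi''\le a^4$, we
get $D(P_0,Q)\le da^4/2=n^2\rho^4/(2d)$. By \eqref{eq:necessary}, every
testable $\rho$ satisfies
\begin{equation}
\label{eq:gauss-lower}
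  n\rho^2\ge\max\{\sqrt{dJ},J\}.
\end{equation}

\emph{Upper bound.} Draw $Z'\sim N(0,I_d)$ independently of the data, and set
\[
  U=(\sqrt n\,Y+Z')/\sqrt8,\qquad V=(\sqrt n\,Y-Z')/\sqrt8 .
\]
These vectors are independent with law $N(\sqrt{n/8}\,\theta,I_d/4)$. Here
$v_j=\frac14\mE[Z_1^2e^{Z_1^2/4}]=2^{-1/2}$, so \eqref{eq:noise} holds with
$\sigma=1$. Proposition~\ref{prop:inner} with $L=L_{\alpha,\beta}$ and
Lemma~\ref{lem:J} give a level-$\alpha$ test whose type II error is at most
$\beta$ whenever
\begin{equation}
\label{eq:gauss-upper}
  n\sum_{j\le d}\theta_j^2\ge C(c_*)\max\{\sqrt{dJ},J\}.
\end{equation}
Apply Lemma~\ref{lem:radius} with $d_0=d$, $\kappa=0$ and
$\rho_0=\rho_1=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
The alternative is empty for $\rho>M$, so let $\rho\le M$.

\emph{Lower bound.} Take $d=\lfloor(M/\rho)^{1/\tau}\rfloor\ge1$. The hypercube
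above, padded with zeros, lies in the ellipsoid because
$d^{2\tau}\rho^2\le M^2$. Thus \eqref{eq:gauss-lower} holds if $\rho$ is
testable.

\emph{Upper bound.} Take $d=\lceil(2M/\rho)^{1/\tau}\rceil$. Every alternative
has $\sum_{j\le d}\theta_j^2\ge\rho^2-M^2d^{-2\tau}\ge\frac34\rho^2$. By
\eqref{eq:gauss-upper}, $\rho$ is testable once
$\frac34n\rho^2\ge C(c_*)\max\{\sqrt{dJ},J\}$.

Both choices satisfy $d\asymp_{\tau,M}\rho^{-1/\tau}$. Apply
Lemma~\ref{lem:radius} with $d_0=1$, $\kappa=1/\tau$ and $\rho_0=\rho_1=M$.
\end{proof}

\section{Proofs for multinomial uniformity testing}
\label{app:unif}

\subsection{The square root of a Poisson variable}

\begin{lemma}[Poisson roots]
\label{lem:poisson}
For $\lambda\ge0$, let $N\sim\Poi(\lambda)$, $G(\lambda)=\mE\sqrt N$ and
$\xi=\{\sqrt N-G(\lambda)\}/4$. Then, for all $t,\lambda'\ge0$,
\begin{align}
  \mP\bigl(|\sqrt N-\sqrt\lambda|\ge t\bigr)&\le2e^{-t^2},
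  \label{eq:tail}\\
  \mE\bigl[\xi^2e^{\xi^2}\bigr]&\le\min\{\lambda,1\},
  \label{eq:moment}\\
  |G(\lambda')-G(\lambda)|&\ge\bigl|\sqrt{\lambda'+1}-\sqrt{\lambda+1}\bigr|
  \ge\tfrac13\bigl|\min\{\lambda',1\}-\min\{\lambda,1\}\bigr|.
  \label{eq:gap}
\end{align}
\end{lemma}

\begin{proof}
The first two claims are trivial for $\lambda=0$, so let $\lambda>0$. For
$y>0$, put $z=\sqrt{y/\lambda}$. Markov's inequality for $z^N$ bounds
$\mP(N\ge y)$ when $y\ge\lambda$, and $\mP(N\le y)$ when $y\le\lambda$, by
\[
  e^{\lambda(z-1)-y\log z}\le e^{\lambda(z-1)-y(1-1/z)}
  =e^{-(\sqrt y-\sqrt\lambda)^2}.
\]
The final bound also holds at $y=0$. This proves \eqref{eq:tail}.

Let $R=\sqrt N-\sqrt\lambda$. Integrating \eqref{eq:tail} gives
$\mE e^{R^2/2}\le3$, and $\mE R^2\le\mE(N-\lambda)^2/\lambda=1$. Hence
$16\xi^2=(R-\mE R)^2\le2R^2+2$ and $\mE e^{4\xi^2}\le3\sqrt e<5$. If
$\lambda\le1$, we use instead $16\xi^2\le N+G(\lambda)^2\le N+\lambda$, which
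gives
\[
  \mE e^{4\xi^2}\le\exp\{\lambda(e^{1/4}-3/4)\}\le e^\lambda\le1+2\lambda .
\]
So $\mE e^{4\xi^2}-1\le4\min\{\lambda,1\}$ for every $\lambda$. Now
\eqref{eq:moment} follows from $4ye^y\le e^{4y}-1$ for $y\ge0$, which holds
term by term in the power series.

Finally, differentiating the series for $G$ and using Jensen's inequality,
\[
  G'(\lambda)=\mE\bigl(\sqrt{N+1}-\sqrt N\bigr)
  \ge\mE\frac1{2\sqrt{N+1}}\ge\frac1{2\sqrt{\lambda+1}} .
\]
The right side is at least $1/3$ on $[0,1]$. Integration gives \eqref{eq:gap}.
\end{proof}

\subsection{High-confidence upper bound}

The following statement is due to \citet{DGPP2018}. We prove it directly.

\begin{proposition}[Uniformity test]
\label{prop:unif}
There is a universal constant $C_1$ such that, for $d,n\in\N$, $L\ge1$ and
$0<\rho\le2$ with $n\rho^2\ge C_1\max\{\sqrt{dL},L\}$, some test of $u_d$
against $\{p:\|p-u_d\|_1\ge\rho\}$ based on $n$ draws has both errors at most
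$e^{-L}$.
\end{proposition}

\begin{proof}
Put $\nu=n/8$, $\lambda=\nu/d$ and $\sigma=\min\{\lambda,1\}$. Suppose first
that an infinite sequence of draws is available, and take two consecutive
blocks of independent $\Poi(\nu)$ lengths. Their cell counts
$N_j,N_j'\sim\Poi(\nu p_j)$ are all independent. Let
\[
  U_j=\tfrac14\bigl\{\sqrt{N_j}-G(\lambda)\bigr\},\qquad
  V_j=\tfrac14\bigl\{\sqrt{N_j'}-G(\lambda)\bigr\},\qquad
  \vartheta_j=\tfrac14\{G(\nu p_j)-G(\lambda)\}.
\]
By \eqref{eq:moment} and \eqref{eq:gap},
$v_j\le\min\{\nu p_j,1\}\le\sigma+12|\vartheta_j|$, so \eqref{eq:noise} holds.
Under the null, $\vartheta=0$. Under an alternative, \eqref{eq:gap} and the
Cauchy--Schwarz inequality give
\[
  \nu\rho\le\sum_j|\nu p_j-\lambda|
  \le4\sum_j|\vartheta_j|\bigl(\sqrt{\nu p_j+1}+\sqrt{\lambda+1}\bigr)
  \le8\|\vartheta\|_2\sqrt{\nu+d}.
\]
Since $\nu/(\nu+d)\ge\sigma/2$, it follows that
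$\|\vartheta\|_2^2\ge\sigma n\rho^2/1024$.

By assumption, $\sigma n\rho^2\ge C_1\sigma\sqrt{dL}$. If $C_1\ge32$, then also
\[
  \sigma n\rho^2=\min\Bigl\{n\rho^2,\frac{(n\rho^2)^2}{8d\rho^2}\Bigr\}
  \ge\min\Bigl\{C_1L,\frac{C_1^2L}{32}\Bigr\}=C_1L .
\]
For large $C_1$, Proposition~\ref{prop:inner} therefore applies with $2L$ in
place of $L$, and gives a test with both errors at most $e^{-2L}$.

With only $n$ draws, run this test if the two blocks fit, and accept otherwise.
Their total length is $\Poi(n/4)$, so by \eqref{eq:tail} they fail to fit with
probability at most $2e^{-n/4}$. Since $n\ge C_1L/4$ and $L\ge1$, we have
$e^{-2L}+2e^{-n/4}\le e^{-L}$ for large $C_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}

\begin{proof}
\emph{Lower bound.} Let $\rho\le1/3$, $K=\lfloor d/2\rfloor\ge d/3$ and
$\varepsilon=\rho d/(2K)\le3\rho/2\le1/2$. Apply Proposition~\ref{prop:signs}
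with $\mu=u_d$ and
$h_k=\varepsilon(\mathbf 1_{\{2k-1\}}-\mathbf 1_{\{2k\}})$. Every law
$(1+h_\omega)u_d$ is at $\ell_1$ distance $2K\varepsilon/d=\rho$ from $u_d$. If
$\rho$ is testable, then \eqref{eq:necessary} gives
\[
  \tfrac92n\rho^2\ge2n\varepsilon^2\ge\max\{\sqrt{KJ},J\}
  \ge\max\{\sqrt{dJ/3},J\}.
\]

\emph{Upper bound.} By Proposition~\ref{prop:unif} with $L=L_{\alpha,\beta}$
and Lemma~\ref{lem:J}, every $\rho\le2$ with
$n\rho^2\ge C(c_*)\max\{\sqrt{dJ},J\}$ is testable.

Apply Lemma~\ref{lem:radius} with $d_0=d$, $\kappa=0$, $\rho_0=1/3$ and
$\rho_1=2$.
\end{proof}

\section{Proof for H\"older uniformity testing}
\label{app:holder}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
\emph{Lower bound.} Let
$\rho\le\rho_0:=(2/\pi)^q\min\{1/2,\,B-1,\,M/(8q)\}$, and put
\[
  \varepsilon=(\pi/2)^q\rho,
  \qquad
  m=\bigl\lfloor\{M/(8q\varepsilon)\}^{1/s}\bigr\rfloor\ge1,
  \qquad
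  K=m^q\asymp_{q,s,M}\rho^{-q/s}.
\]
Cut $[0,1]^q$ into $K$ cubes of side $1/m$. Let $h_k$ equal
$\varepsilon\prod_{i=1}^q\sin(2\pi mx_i)$ on the $k$th cube and zero elsewhere.
Then $\int h_k=0$, $|h_k|\le\varepsilon\le\min\{1/2,B-1\}$ and
$\|h_\omega\|_1=\varepsilon(2/\pi)^q=\rho$.

The function $h_\omega$ vanishes on the faces of the cubes, and on each cube it
is $2\pi qm\varepsilon$-Lipschitz for $\|\cdot\|_\infty$. Cutting a segment at
the faces shows that the same constant works on $[0,1]^q$. Thus
\[
  |h_\omega(x)-h_\omega(y)|
  \le2\pi q\varepsilon\min\{1,m\|x-y\|_\infty\}
  \le2\pi q\varepsilon m^s\|x-y\|_\infty^s ,
\]
and $\|h_\omega\|_{C^s}\le8q\varepsilon m^s\le M$. So every $1+h_\omega$ is an
alternative. If $\rho$ is testable, Proposition~\ref{prop:signs} and
\eqref{eq:necessary} give $2n\varepsilon^2\ge\max\{\sqrt{KJ},J\}$.

\emph{Upper bound.} Let $\rho\le2$. Now take $m=\lceil(2M/\rho)^{1/s}\rceil$,
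and bin the data into $d=m^q\asymp_{q,s,M}\rho^{-q/s}$ cubes of side $1/m$. The
bin probabilities $p$ equal $u_d$ under the null. For an alternative $f$, let
$\bar f$ be its average on each cube. Then $|f-\bar f|\le Mm^{-s}\le\rho/2$, so
\[
  \|p-u_d\|_1=\|\bar f-1\|_1\ge\rho/2 .
\]
By Proposition~\ref{prop:unif} and Lemma~\ref{lem:J}, $\rho$ is testable once
$n\rho^2\ge C(c_*)\max\{\sqrt{dJ},J\}$.

Apply Lemma~\ref{lem:radius} with $d_0=1$, $\kappa=q/s$, the above $\rho_0$ and
$\rho_1=2$.
\end{proof}

\end{document}
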